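# Clustering Without Recovery: The Sharp Sampling Threshold for Corrupted Random Tensor Subspaces Under Flat Transforms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The clustering guarantee of transformed tensor low-rank representation passes through exact recovery. For $n_2$ samples of size $n_1\times n_3$ drawn from $K$ tensor subspaces of tubal rank $r$, recovery needs a sampling rate $\rho$ of at least about $r/n_1$. This article finds the rate needed for clustering alone. We consider Gaussian subspaces and coefficients, fixed $K$, a known flat orthogonal transform such as the discrete cosine transform, and a fixed memoryless corruption channel. We assume $n_2\asymp n_1\lesssim n_3\le n_1^{O(1)}$, $Kr\le n_1$, and $rn_3\ge n_1^{1+\varepsilon}$. Exact clustering then has a sharp threshold at $(\eta\rho)^4=8Kr^2\log n_2/(n_1^2n_2n_3)$, where $\eta$ is an explicit constant of the channel. Below the threshold every method fails, and above it a polynomial-time method succeeds. Near the threshold, no estimate of the clean tensor is asymptotically better than zero in mean square. For sparse symmetric noise of unknown law, the worst value of $\eta$ is Huber's minimal Fisher information. An example shows that flatness of the transform cannot be dropped.**

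***Index Terms*—Information-theoretic lower bound, missing entries, sharp threshold, sparse corruption, tensor subspace clustering.**

## I. Introduction

Multiway data are often modeled by a union of tensor subspaces, and they are often observed with missing and corrupted entries. Yang et al. [1] treat both defects with transformed tensor low-rank representation (TTLRR). Their analysis has two stages. Given a suitable dictionary, a convex program recovers the clean tensor. The representation of the clean tensor is then block diagonal, which reveals the clusters.

This route has a built-in cost. A sample ranges over a space of dimension $rn_3$, and about $\rho n_1n_3$ of its entries are seen. Any guarantee that passes through exact recovery therefore needs $\rho\ge(1-o(1))r/n_1$, however long the tubes are and however good the dictionary is. It is natural to ask how far the rate can be lowered when only the clusters are wanted.

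We answer this question for the $\Phi$-product version of the synthetic model in [1, Sec. VI-A]. Under Assumption 1 below, the critical rate is $\rho_*/\eta$, where $\eta$ depends only on the corruption and

$$\rho_*=\left(\frac{8Kr^2\log n_2}{n_1^2n_2n_3}\right)^{1/4}.\tag{1}$$

This is smaller than $r/n_1$ by a factor of order $(r^2n_3/(n_1\log n_1))^{1/4}$.

The contributions in this model are as follows.

1) *Lower Bound With the Exact Constant:* Below $\rho_*/\eta$, every estimator fails with probability tending to one. The main difficulty is that entries are erased in the original domain, while the low rank lives in the transformed domain. Sampling therefore couples all transformed slices.

2) *Matching Algorithm:* A polynomial-time method without a dictionary reaches the threshold. Its error exponent can be made arbitrarily close to the optimal one.

3) *Exact Price of Sparse Noise:* For every corruption rate $\gamma<1$, we find the least favorable symmetric noise and one procedure that attains its threshold against all symmetric noise laws.

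4) *Role of the Transform:* All flat transforms have the same threshold. For the identity transform, fixed rank and no corruption, polynomially fewer entries suffice.

Section II fixes notation and Section III reviews related works. Section IV states the results, Section V gives the algorithm, and Section VI concludes. All proofs are in the appended Supplementary Material.

## II. Notations and Preliminaries

Let $\Phi\in\mathbb R^{n_3\times n_3}$ be orthogonal. For a tensor $\mathcal A$, the tensor $\bar{\mathcal A}$ is obtained by applying $\Phi$ to every tube, and $\bar{\mathcal A}^{(k)}$ is its $k$th frontal slice.

*Definition 1 ($\Phi$-Product [2]):* $\mathcal C=\mathcal A\diamond_\Phi\mathcal B$ means that $\bar{\mathcal C}^{(k)}=\bar{\mathcal A}^{(k)}\bar{\mathcal B}^{(k)}$ for all $k$.

*Definition 2 (Flat Transform):* $\Phi$ is flat if $\max_{k,t}\Phi_{kt}^2\le\mu/n_3$ for a constant $\mu$. The cosine, Hartley and Hadamard transforms are flat with $\mu\le2$.

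For a matrix $H$, we write $\|H\|$, $\|H\|_F$, $\|H\|_{\max}$ and $R(H)$ for its operator norm, Frobenius norm, largest absolute entry and largest Euclidean row norm. The Euclidean norm of a vector is $|\cdot|$. The constants $c,C>0$ may change between lines.

Limits are taken as $n=n_1\to\infty$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le n^aY$ w.o.p. for every $a>0$.

## III. Related Works

### A. Matrix-Based Results

Heckel and Bölcskei [6] give sufficient conditions for clustering incomplete vectors from random subspaces. Pimentel-Alarcón and Nowak [7] determine when the subspaces are identifiable, which requires more than $r$ entries per vector. For Gaussian mixtures that differ in their means, Ndaoud [8] finds the sharp threshold for two components with complete data. Even [9] finds thresholds with missing data, up to constant or logarithmic factors. Our clusters all have mean zero. Formula (1) is what [8] would suggest if quadratic features of the samples were Gaussian. They are not, and a lower bound must also cover every other statistic.

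Deleting the diagonal of a Gram matrix is a standard device for incomplete data [10]. Four-cycle statistics are central to testing masked Wishart matrices and related graphs against independent entries [11], [12]. The reduction of an entrywise channel to a single number is known in low-rank estimation [13]. We use these three ideas.

### B. Tensor-Based Results

Tensor subspace clustering originates with Kernfeld et al. [4]. Zhou et al. [3] handle sparse noise, Song et al. [2] study robust completion under unitary transforms, and [1] combines the two settings. Wu [5] proves a guarantee for outlying samples and extends the algorithm to missing entries. To our knowledge, no earlier result on tensor subspaces guarantees clustering below the sampling rate for recovery or gives a matching lower bound.

## IV. Sampling Threshold for Incomplete and Corrupted Data

### A. Model Formulation

The labels $\sigma_1,\dots,\sigma_{n_2}$ are independent and uniform on $\{1,\dots,K\}$. The dictionaries $\mathcal A_1,\dots,\mathcal A_K\in\mathbb R^{n_1\times r\times n_3}$ and the coefficients $\mathcal D_j\in\mathbb R^{r\times1\times n_3}$ have independent $\mathcal N(0,1)$ entries. The clean tensor is

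$$\mathcal L(:,j,:)=r^{-1/2}\mathcal A_{\sigma_j}\diamond_\Phi\mathcal D_j .$$

Each entry is observed independently with probability $\rho$. Each observed value passes independently through a *channel*, that is, a Markov kernel on $\mathbb R$. An estimator knows $\Phi$, the parameters and the observed positions, but not the dictionaries.

Let $y$ be the channel output for the input $g\sim\mathcal N(0,1)$, and put

$$\eta=\mathbb E\big[(\mathbb E[g\mid y])^2\big].$$

Without corruption, $\eta=1$. Let $\mathrm{err}(\hat\sigma)$ be the number of wrong labels, minimized over renamings of the clusters.

*Assumption 1:* The transform is real, orthogonal and flat. The number $K\ge2$ and the channel are fixed, and $\eta>0$. For a fixed $\varepsilon>0$,

$$n_2\asymp n_1\lesssim n_3\le n_1^{O(1)},\qquad 1\le r\le n_1/K,\qquad rn_3\ge n_1^{1+\varepsilon}.$$

The subspaces are then almost surely independent, as [1, Th. 2] requires.

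### B. Theoretical Analysis

*Theorem 1 (Main Result):* Let Assumption 1 hold and let $\rho=\tau\rho_*$ with $\tau>0$ fixed. Every estimator satisfies

$$\mathbb E\,\mathrm{err}(\hat\sigma)\ge n_2^{\,1-(\eta\tau)^4-o(1)}.$$

If $\eta\tau<1$, then also $\mathbb P(\mathrm{err}(\hat\sigma)=0)\to0$.

*Theorem 2 (Achievability):* In the same setting, fix a bounded function $f$ with $\mathbb Ef(y)=0$. Put $\alpha=\mathbb E[gf(y)]$ and $v=\mathbb Ef(y)^2$, and suppose that $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$. Algorithm 1 satisfies

$$\mathbb E\,\mathrm{err}(\hat\sigma)\le n_2^{\,1-(\tau\alpha^2/v)^4+o(1)}.$$

Truncating and centering $\mathbb E[g\mid y]$ brings $\alpha^2/v$ arbitrarily close to $\eta$. Moreover, observed entries can always be discarded. Hence, for each fixed $a>0$, exact clustering is possible with probability $1-o(1)$ if $\eta\rho\ge(1+a)\rho_*$. It fails with probability $1-o(1)$ if $\eta\rho\le(1-a)\rho_*$.

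We next specialize to sparse noise. Call a channel *$\gamma$-sparse* if it keeps its input with probability $1-\gamma$, and otherwise adds or substitutes an independent symmetric variable of arbitrary law. For $0<\gamma<1$, define $\kappa>0$ and $I(\gamma)$ by

$$\mathbb E(|g|/\kappa-1)_+=\frac{\gamma}{1-\gamma},\qquad I(\gamma)=(1-\gamma)\,\mathbb P(|g|\le\kappa).$$

This is the minimal Fisher information of Huber [14]. For example, $I(0.1)\approx0.67$.

*Corollary 1 (Sparse Noise):* Let Assumption 1 hold and let $\rho=\tau\rho_*$. If $\tau I(\gamma)>1$, take $f$ to be clipping to $[-\kappa,\kappa]$ and $\alpha_0=I(\gamma)$. Then Algorithm 1 clusters exactly with probability $1-o(1)$ for every $\gamma$-sparse channel. If $\tau I(\gamma)<1$, there is a $\gamma$-sparse channel for which every estimator fails with probability $1-o(1)$.

*Proposition 1 (No Recovery):* In the setting of Theorem 1, every estimator $\hat{\mathcal L}$ satisfies

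$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal L\|_F^2,$$

even if it is given the dictionaries, the labels and the uncorrupted observed values.

For $n\times n\times n$ tensors with $n^\varepsilon\le r\le n/K$, exact recovery needs $r\lesssim\rho n$. Exact clustering is possible up to $r\sim(\eta\rho n)^2/\sqrt{8K\log n}$, and no further.

*Proposition 2 (Flatness Is Needed):* Keep the dimensions of Assumption 1, but let $\Phi$ be the identity, let $r$ be fixed, and let there be no corruption. For any fixed $a\in(0,1/2)$, the rate $\rho=n_1^a(n_1n_3)^{-1/2}$ allows exact clustering in polynomial time w.o.p.

For $a<\varepsilon/4$, this rate is polynomially smaller than $\rho_*$. Missing entries thus cannot simply be treated as additive white Gaussian noise, under which all orthogonal transforms are equivalent.

## V. Clustering Technique

### A. Algorithm

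The semidefinite step follows Guédon and Vershynin [15], and the leave-one-out refinement follows Gao et al. [16]. Put $s=\rho^4n_1^2n_3/r^2$.

**Algorithm 1** Clustering by Transformed Four-Cycles

**Input:** the observed entries, $\Phi$, $K$, $r$, $\rho$, $f$ and $\alpha_0$.

1. Apply $f$ to the observed entries and fill the others with zeros. Call the result $\mathcal F$.
2. For $j\ne j'$, compute $W_{jj'}=r^{-1}\sum_k\sum_{i\ne i'}\bar{\mathcal F}_{ijk}\bar{\mathcal F}_{i'jk}\bar{\mathcal F}_{ij'k}\bar{\mathcal F}_{i'j'k}$.
3. For each $j$, do the following.
   - On the samples other than $j$, maximize $\sum_{p\ne q}(W_{pq}-\alpha_0^4s/2)Z_{pq}$ over $Z\succeq0$ with unit diagonal and nonnegative entries.
   - Choose $K$ rows of the maximizer that minimize the total $\ell_1$ distance from each row to its nearest chosen row. This defines $K$ classes.
   - Add $j$ to the class with the largest sum of $W_{jj'}$. Call the resulting labeling $\hat\sigma^{(j)}$.
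4. Rename the classes of each $\hat\sigma^{(j)}$ to agree best with $\hat\sigma^{(1)}$.

**Output:** $\hat\sigma_j=\hat\sigma_j^{(j)}$.

*Complexity Analysis:* Steps 1 and 2 cost $O(n_1n_2n_3(n_2+n_3))$. Step 3 solves $n_2$ semidefinite programs of order $n_2-1$, and its rounding costs $n_2^{K+O(1)}$.

## VI. Conclusion

Under Assumption 1, a clustering guarantee based on recovery can be improved by a polynomial factor in the sampling rate, down to $\rho_*/\eta$ and no further. The results concern Gaussian data and memoryless corruption. They do not cover adversarial errors or transforms learned from the same data. They also leave open whether the TTLRR program itself can cluster when it fails to recover.

## Supplementary Material

### A. Setting and Concentration Estimates

We use the following standard facts, in dimensions at most $n^C$.

- **(T1)** Hanson–Wright [18]: if the $\xi_e$ are independent and centered with sub-Gaussian norm at most $b$, then $\log\mathbb E\exp(\xi^TH\xi-\mathbb E\xi^TH\xi)\le Cb^4\|H\|_F^2$ whenever $b^2\|H\|\le c$.
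- **(T2)** If $H$ is symmetric and the projection $P$ keeps each coordinate independently with probability $\rho$, then $\|PHP\|\prec\rho\|H\|+\sqrt\rho R(H)+\|H\|_{\max}$ [19].
- **(T3)** Under the standard Gaussian measure, $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2|\nabla F|^2/8}$ [20] and $\mathbb Ee^{\mathrm{dist}(\cdot,S)^2/4}\le1/\mathbb P(S)$ [21]. A polynomial of bounded degree satisfies $F\prec\mathbb E|F|$ and $\mathbb E|\nabla F|^2\le C\operatorname{Var}F$ [22].
- **(T4)** For a function of independent variables, $\|F-\mathbb EF\|_p\le C_p\|(\sum_e(F-F^{(e)})^2)^{1/2}\|_p$, where $F^{(e)}$ resamples variable $e$ [23].
- **(T5)** The strictly lower triangular part $H_<$ of $H$ satisfies $\|H_<\|\le C\|H\|\log n$ [24].

Write $N=n_3$, $d=nN$, $m=n_2/K$, $\delta=\rho n/r$ and $\bar\delta=\delta^{1/3}$. Since $\rho^2d\,\delta^2=ns$ and $N\gtrsim n$, the assumptions give

$$sm=8\tau^4\log n_2,\qquad\rho\le\delta\lesssim n^{-c},\qquad\rho^2d\gtrsim\delta^{-2},\qquad\rho N\gtrsim\delta^{-1}.\tag{2}$$

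All clusters have size $m+o(n)$ w.o.p.

A sample is a vector in $\mathbb R^d$ indexed by $e=(i,t)$. We identify an array $(h_{ii'k})$, symmetric in $i$ and $i'$, with the $d\times d$ matrix

$$h_{(i,t),(i',t')}=\sum_k\Phi_{kt}\Phi_{kt'}h_{ii'k}.$$

This identification preserves Frobenius norms. Let $\Pi$ be the orthogonal projection onto the arrays with all $h_{iik}=0$. Their matrices have zero diagonal.

Given the dictionaries, a sample from cluster $a$ has law $\mathcal N(0,I+\Delta^a)$, where $\Delta^a$ is the array with slices $\bar{\mathcal A}_a^{(k)}\bar{\mathcal A}_a^{(k)T}/r-I$. The usual Gaussian estimates give $\|\Delta^a\|\lesssim n/r$ w.o.p., and

$$\begin{gathered}\Delta^a_{ii'k}\prec r^{-1/2},\qquad R(\Delta^a)\prec\sqrt{n/r},\qquad\|\Delta^a\|_{\max}\prec(rN)^{-1/2},\\ \langle\Delta^a,\Delta^{a'}\rangle=(n^2N/r)\big(1_{a=a'}+O_\prec(n^{-1/2})\big).\end{gathered}\tag{3}$$

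These estimates also hold for $\Pi\Delta^a$.

Let $P_j=\mathrm{diag}(\omega_e)$ be the mask of sample $j$, with support $\Omega_j$. By flatness and Bernstein's inequality, w.o.p.

$$p_{ik}:=\sum_t\Phi_{kt}^2\omega_{it}=\rho(1+O(n^{-c}))\le2\rho .$$

Since $\|P_jh\|_F^2=\sum p_{ik}h_{ii'k}^2$, every array $h$ and, by duality, every symmetric matrix $H$ satisfy

$$\|P_jhP_j\|_F^2\le2\rho\|h\|_F^2,\qquad\|\Pi(P_jHP_j)\|_F^2\le2\rho\|P_jHP_j\|_F^2.\tag{4}$$

These bounds also hold separately for each block $(i,i')$.

Put $\Delta_j=P_j\Delta^{\sigma_j}P_j$. By (T2), $\|\Delta_j\|\prec\delta^{1/2}$. In Sections A–D, we replace $\Delta_j$ by $0$ in the law of sample $j$ whenever $\|\Delta_j\|>\bar\delta$. This changes the model negligibly in total variation.

We also allow *weights* $w_j\in\{1,w\}$, where $w>2$ is fixed. The clean observed sample is then $x_j\sim\mathcal N(0,I+w_j\Delta_j)$ on $\mathbb R^{\Omega_j}$, and $y_j$ is its channel output. The actual model has unit weights. There are always $O(n)$ samples.

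A *score* is a function $f$ with $|f|\le b$, where $1\le b\le\log n$, and with $|\mathbb Ef(y)|\le1/d$. Define $\alpha$ and $v$ as in Theorem 2, and assume that they are bounded. Let $f_j$ be the zero-filled vector $f(y_j)$. Clean samples are covered w.o.p. by clipping at $\log n$, with $\alpha$ and $v$ negligibly different from $1$.

*Lemma 1:* Let the $\xi_e$ be independent and centered, with variances $v_e$. Let $H$ be symmetric with zero diagonal, and let $\ell$ be a vector. Suppose that $|\xi_e|$, $\|H\|_F$ and $|\ell|$ are at most $n^{o(1)}$, and that $\|H\|,\|\ell\|_\infty\le n^{-c}$. Then

$$\log\mathbb Ee^{\xi^TH\xi+\ell^T\xi}=\sum_{e,e'}H_{ee'}^2v_ev_{e'}+\tfrac12\sum_ev_e\ell_e^2+o(1).$$

*Proof:* The exponent is $X=\sum\xi_eS_e$, where $S=2H_<\xi+\ell$ is predictable. Let $\Lambda_e\ge0$ be the cumulant generating function of $\xi_e$, and put $Y=\sum\Lambda_e(S_e)$. Then $\mathbb Ee^{X-Y}=1$.

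Apply Hoeffding's inequality, (T1) and (T5). Outside an event of probability $e^{-n^c}$, we have $\|S\|_\infty\le n^{-c}$, and $\sum v_eS_e^2$ is within $o(1)$ of its mean. There $Y=\frac12\mathbb E\sum v_eS_e^2+o(1)$, which is the stated value. The exceptional event contributes at most $e^{-n^c}$ to $\mathbb Ee^X$ and to $\mathbb Ee^{X-Y}$, because $\mathbb Ee^{2X}\le\exp(n^{o(1)})$ by (T1). ∎

*Lemma 2:* Condition on dictionaries, labels and masks that satisfy the estimates above. Then $f_j$ is sub-Gaussian with norm $O(b)$. Let $H$ be symmetric and supported on $\Omega_j\times\Omega_j$, and put $X=f_j^THf_j$.

(a) $\mathbb EX=v\operatorname{tr}H+\alpha^2w_j\langle\Delta_j,H\rangle+O_\prec(\delta^{1/2}\|H\|_F)$.

(b) If $b^2\|H\|\le c$, then $\log\mathbb Ee^{X-\mathbb EX}\le Cb^4\|H\|_F^2$. In particular, $X-\mathbb EX\prec\|H\|_F$ for every $H$.

(c) If $H$ has zero diagonal, $\|H\|\le n^{-c}$ and $\|H\|_F^2\lesssim\log n$, then $\log\mathbb Ee^{X-\mathbb EX}\le v^2\|H\|_F^2+o(\log n)$.

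*Proof:* An entry of $\mathbb Ef_jf_j^T$ is a smooth function of a covariance matrix of order at most two, with derivatives $O(b^2)$ near the identity. By Taylor expansion, $\mathbb Ef_jf_j^T-vI-\alpha^2w_j\Delta_j$ has off-diagonal entries $O_\prec(1/(rN))$ and diagonal entries $O_\prec((rN)^{-1/2})$ on $\Omega_j$. Since $|\Omega_j|\lesssim\rho d=\delta rN$, this proves (a). In the same way, $|\mathbb Ef_j|^2\prec\delta$.

Write $x_j=u+z$ with independent $z\sim\mathcal N(0,(1-w\bar\delta)I)$. The Gaussian vector $u$ has covariance at most $2w\bar\delta I$. Given $u$, the coordinates of $f_j$ are independent. Their means $M_e$ and variances $v_e$ are functions of $u_e$ with Lipschitz constants $O(b)$ and $O(b^2)$. Thus $M-\mathbb EM$ is sub-Gaussian with variance proxy $Cb^2\bar\delta$. This gives the first assertion, and also

$$\log\mathbb Ee^{\theta|HM|^2}\le C\theta b^2\bar\delta\|H\|_F^2\qquad\text{if }0\le\theta b^2\bar\delta\|H\|^2\le c.$$

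Put $\xi=f_j-M$ and $F(u)=M^THM+\sum H_{ee}v_e$. Then

$$X-\mathbb EX=\big(\xi^TH\xi-\mathbb E[\xi^TH\xi\mid u]\big)+2M^TH\xi+(F-\mathbb EF).$$

Use Hoeffding's lemma given $u$ for the second term. Use (T3) for the third, with $|\nabla F|^2\le Cb^2|HM|^2+Cb^4\|H\|_F^2$. Each of these two terms has cumulant generating function at most $C\theta^2b^4\bar\delta\|H\|_F^2$ when $|\theta|b^2\|H\|\le c$. Hölder's inequality and (T1) give (b).

For (c), take Hölder exponent $1+a$ on the first term and apply Lemma 1 given $u$. All $v_e$ equal $v+o(1)$ outside probability $e^{-n^c}$, and (T1) controls the exceptional event. Finally let $a\to0$. ∎

*Lemma 3:* Let $P$ be a mask, and let $H,H'$ be fixed symmetric matrices, where $H$ has zero diagonal. Then $\|PHP\|_F\prec\rho\sqrt dR(H)$, and

$$\langle PHP,H'\rangle-\rho^2\langle H,H'\rangle\prec\rho\sqrt dR(H)\big(\sqrt\rho R(H')+\|H'\|_{\max}\big).$$

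*Proof:* Expand in the variables $\omega_e-\rho$. The linear part is $2\rho\sum(\omega_e-\rho)(HH')_{ee}$, whose $L^p$ norm is at most $C_p\rho\sqrt{\rho d}R(H)R(H')$. For the quadratic part, use symmetrization, hypercontractivity of Rademacher chaos [25], and $(\omega_e-\rho)^2\le\omega_e+\rho^2$. Its $L^p$ norm is at most

$$C_p\|H'\|_{\max}\Big(\big\|\,\|PHP\|_F\big\|_p+\rho\sqrt dR(H)\Big).$$

Taking $H'=H$ and using $\rho^2d\ge1$ gives the first claim. The second follows. ∎

Put $h_j=\Pi(f_jf_j^T)$. Single out one sample, denoted by $0$. For coefficients $u_j$, define

$$B(u)=r^{-1}\sum_{j\ne0}u_jP_0h_jP_0,\qquad\text{so that}\qquad\sum_{j\neq0}u_jW_{0j}=f_0^TB(u)f_0 .$$

*Lemma 4:* We have $\|\bar{\mathcal F}^{(k)}\|^2\prec\rho n$. Moreover, w.o.p. and simultaneously for all $\|u\|_\infty\le C$,

$$\begin{gathered}\|B(u)\|\le\bar\delta,\qquad\|B(u)\|_F^2=v^2s\sum_ju_j^2+O(n^{-c}),\\ \langle B(u),\Delta^a\rangle=\alpha^2s\sum_{j:\sigma_j=a}u_jw_j+O(n^{-c}).\end{gathered}$$

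*Proof:* Since $p_{ik}\le2\rho$, the columns of $\bar{\mathcal F}^{(k)}$ are conditionally independent and sub-Gaussian with norm $O(b\sqrt\rho)$. A net argument gives $\|\bar{\mathcal F}^{(k)}\|^2\prec\rho n$, and hence $\|B(u)\|\prec\delta$.

Each entry of $\bar{\mathcal F}$ is $O_\prec(\sqrt\rho)$. By Lemma 2, each column of $\bar{\mathcal F}^{(k)}$ has squared norm $\rho n(v+O(n^{-c}))$. Therefore $\|h_j\|_F^2=\rho^2n^2N(v^2+O(n^{-c}))$ and $R(h_j)\prec\rho\sqrt n$. Lemma 3 gives

$$r^{-2}\|P_0h_jP_0\|_F^2=s(v^2+O(n^{-c})).\tag{5}$$

Next let $h=\Pi h$ have array entries $O_\prec(m_h)$. Suppose that, given the dictionaries and labels, $h$ is independent of $P_0$, $P_j$ and sample $j$. We claim that

$$\langle P_0h_jP_0,h\rangle=\alpha^2w_j\rho^4\langle\Delta^{\sigma_j},h\rangle+O_\prec(\rho^{5/2}n\sqrt N\,m_h).\tag{6}$$

The left side is $f_j^THf_j$ with $H=\Pi(P_0hP_0)$. By flatness and (4),

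$$R(H)^2\le\frac{2\mu\rho}N\max_i\sum_{t,\,i'\ne i,\,t'}\omega_{it}\omega_{i't'}h_{(i,t),(i',t')}^2 .$$

Given the variables $\omega_{it}$ of row $i$, the sum has independent terms indexed by $(i',t')$. Each is $O_\prec(m_h^2)$, and their total mean is $O_\prec(\rho^2d\,m_h^2)$. Bernstein's inequality yields $R(H)^2\prec\rho^3nm_h^2$.

Thus $\rho\sqrt dR(H)$ is within the error in (6). Apply Lemma 2, then Lemma 3 to $(P_j,H,\Delta^{\sigma_j})$, and then Lemma 3 to $(P_0,h,\Delta^{\sigma_j})$. Since $\sqrt\rho R(\Delta^a)+\|\Delta^a\|_{\max}\prec\delta^{1/2}$, this proves (6).

Taking $h=\Pi\Delta^a$ and $m_h=r^{-1/2}$ gives

$$r^{-1}\langle P_0h_jP_0,\Delta^a\rangle=s\big(\alpha^2w_j1_{\sigma_j=a}+O(n^{-c})\big).$$

Now take $h=h_{j'}$ and $m_h=\rho$, where $j'\ne j$. Lemmas 2 and 3 give $\langle\Delta^{\sigma_j},h_{j'}\rangle\prec\rho^2n^2N/r$. Hence

$$r^{-2}\langle P_0h_jP_0,h_{j'}\rangle\prec s\Big(\frac{\rho^2}r+\frac1{n\sqrt{\rho N}}\Big)\lesssim\frac{s\,\delta^{1/2}}n .$$

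Summing these estimates and (5) proves the lemma. ∎

### B. Proof of Theorem 2

Let $Z^*_{jj'}=1_{\sigma_j=\sigma_{j'}}$. Let $G$ equal $W-\alpha^4sZ^*$ off the diagonal and zero on it. We first show that w.o.p.

$$\max_{u,u'\in\{\pm1\}^{n_2}}u'^TGu\le Cn\sqrt{\log n}.\tag{7}$$

By symmetry it suffices to treat $\sum_ju_j'\sum_{j'<j}u_{j'}G_{jj'}$. Condition on the dictionaries, labels and masks, and reveal the samples in order. Stop if Lemma 4 fails for target $j$ and some coefficients supported on earlier samples. This rule is predictable, does not depend on the signs, and w.o.p. is never triggered.

By Lemma 2, each increment has conditional mean $O(n^{-c})$. Its cumulant generating function at $(\log n)^{-1/2}$ is at most $C$. Chernoff's bound and a union bound over $4^{n_2}$ pairs give (7).

For every feasible $Z$, Grothendieck's inequality bounds $|\langle G,Z\rangle|$ by twice the maximum in (7). If $W$ is replaced by $\alpha^4sZ^*$, the objective at $Z^*$ exceeds the objective at $Z$ by at least $\frac12\alpha_0^4s\sum|Z_{pq}-Z^*_{pq}|$. Hence the maximizer is within entrywise $\ell_1$ distance $O(n^2/\sqrt{\log n})$ of $Z^*$.

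The rounding therefore has cost $o(n^2)$. Distinct rows of $Z^*$ are at distance $\Theta(n)$, so the rounding makes $o(n)$ errors. W.o.p. this holds in all $n_2$ runs, and Step 4 then aligns the runs correctly.

Consider the run that leaves out sample $0$. Let $u$ be the indicator of a wrong class minus the indicator of the right class. It depends only on the other samples. By Lemmas 2 and 4, w.o.p. the conditional probability that $f_0^TB(u)f_0\ge0$ is at most

$$\exp\big(-\theta\alpha^4sm+2\theta^2v^4sm+o(\log n)\big)=n_2^{-(\tau\alpha^2/v)^4+o(1)},\tag{8}$$

where $\theta=\alpha^4/(4v^4)$. Sum over the samples and the wrong classes. ∎

### C. The Law of a New Sample

This section concerns one cluster. We show that, given the other samples, a new sample is nearly Gaussian with an explicit covariance. The proof bounds a second moment, converts it into a sharp bound on the Kullback–Leibler divergence $\mathrm{KL}$, and applies the chain rule.

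*Lemma 5:* Let $\Delta$ and $\Delta'$ come from independent dictionaries. For fixed $l\ge1$, put

$$U_j=\operatorname{tr}\big[(P_j\Delta P_j\Delta')^l\big]-1_{l=1}\,\rho^2\langle\Delta,\Delta'\rangle .$$

Averaging over the masks and both dictionaries,

$$|\mathbb EU_j|+\operatorname{Var}U_j\lesssim n^{-c},\qquad|\operatorname{Cov}(U_j,U_{j'})|\lesssim n^{-1-c}\quad(j\ne j').$$

*Proof: Step 1 (expansion).* Expand one trace, or a product of two, as a sum over indices $e=(i,t)$ at $q$ positions. Each position is an end of one factor $\Delta$, called red, and of one factor $\Delta'$, called blue.

The moment–cumulant formula for the masks gives a sum over partitions of the positions into *blocks*, each belonging to one sample. A block forces its indices to agree and has weight $O(\rho)$. A singleton has weight exactly $\rho$.

Wick's formula gives a sum over red pairings of the positions. The subtraction of $I$ in $\Delta$ excludes pairing the two ends of one red factor. Paired positions share the index $i$. The red pairs and red factors form cycles, each with at least four positions, one slice index $k$, and one dictionary column. Summing over columns leaves a factor of at most $r^{q/4-q/2}$. The same holds for blue.

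A *class* is a connected set of positions under the blocks and the two pairings. It has even size and one index $i$. Each of the boundedly many terms is thus at most

$$C|S|\prod_{\text{classes}}n\,\rho^{\#\text{blocks}}\,r^{-\text{size}/2},\tag{9}$$

and every factor in the product is at most $\delta$.

Here $S$ is the sum over the indices $k$ and $t$ of a product of entries $\Phi_{kt}$. These entries form a bipartite multigraph, in which each position joins its block to its red cycle and to its blue cycle. All degrees are even. In a variance or covariance, the disconnected graphs cancel. For $l=1$, the subtraction in $U_j$ removes the terms in which some trace has only singletons.

*Step 2 (bounds on $S$).* A connected graph has $|S|\lesssim N$, as in [26]. Indeed, by orthogonality, summing over a vertex of degree two identifies its neighbors. Repeat this operation. If one vertex remains, then $S=N$. Otherwise all degrees are at least four, so there are at least twice as many edges as vertices, and flatness gives $|S|\lesssim1$.

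Let $z$ be the number of singletons. If $z\le3$, then $|S|\lesssim1$. To see this, sum over the singletons. At most $q/2-1_{z>0}$ indices $k$ and at most $(q-z)/2$ indices $t$ remain, together with $2(q-z)$ factors of size $O(N^{-1/2})$. The resulting exponent of $N$ is an integer that is at most $z/2-1_{z>0}<1$.

*Step 3 (cases).* Suppose that $z\ge4$. Every singleton lies in a class with at least two blocks. If some class has at least four blocks, then (9) is $O(Nn\rho^4/r^2)=O(s/n)$. Otherwise two classes have at least two blocks each, and (9) is $O(N(n\rho^2/r)^2)=O(s)$. A fifth block improves this to $O(\delta s)$. There is no fifth block only when $q=z=4$, and that term has been removed from the covariance.

Suppose that $z\le3$. Then (9) is $O(\delta)$. If $j\ne j'$, no block joins the two traces. Some pairing must join them, and by parity it does so at least twice. If two such pairs lie in one class, then (9) is $O(n\rho^2/r^2)=O(\delta^2/n)$. If they lie in different classes, it is $O((n\rho^2/r)^2)=O(s/N)$. By (2), all these bounds suffice. ∎

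Given the masks, let $\mathsf P$ be the joint law of the clean weighted samples $x_1,x_2,\dots$, and let $\mathsf Q$ be the standard Gaussian law. Put

$$V_j=sw_j^2\sum_{j'<j}w_{j'}^2,\qquad V=\sum_jV_j=O(n\log n).$$

Let $B_j$ be the matrix $B(u)$ for target $j$, built from the clean samples with $u_{j'}=w_jw_{j'}1_{j'<j}$. Replace it by zero if $\|B_j\|>\bar\delta$. It has trace zero, and Lemma 4 gives

$$\mathbb E\|B_j\|_F^2=V_j+O(n^{-c}),\qquad\mathbb E\langle B_j,w_j\Delta_j\rangle=V_j+O(n^{-c}).\tag{10}$$

*Lemma 6:* $\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le V/4+O(n^{1-c})$.

*Proof: Step 1 (second moment).* Take two dictionaries $A,A'$ with $\|P_j\Delta P_j\|,\|P_j\Delta'P_j\|\le\bar\delta$ for all $j$. A Gaussian integral gives

$$\log\int\frac{d\mathsf P_A}{d\mathsf Q}\frac{d\mathsf P_{A'}}{d\mathsf Q}\,d\mathsf Q=-\frac12\sum_j\log\det(I-w_j^2\Delta_j\Delta'_j)=\beta\langle\Delta,\Delta'\rangle+\Xi+O(1).$$

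Here $\beta=\frac12\rho^2\sum w_j^2$. The polynomial $\Xi$ is the sum of the terms $w_j^{2l}U_j/(2l)$ over all $j$ and all $l\le l_0$, where $l_0$ is a large constant.

Given the masks, put $a_1=(\mathbb E\Xi^2)^{1/2}$ and $a_2=\mathbb E|\nabla_A\Xi|^2$. By Lemma 5 and (T3), both have mean $O(n^{1-c})$. Let $a_1',a_2'$ be the same quantities with $A'$ fixed. By (T3), $a_1'\prec a_1$ and $a_2'\prec a_2$.

Call a dictionary *good* if it satisfies the norm bounds above, the bounds of Section A, and these two bounds when used as $A'$. Here each $\prec$ is read with a sufficiently small fixed power of $n$. Outside a negligible set of masks, a dictionary is good w.o.p.

Let $\mathsf P^\circ$ be $\mathsf P$ conditioned on a good dictionary. The divergence $\mathrm{KL}(\mathsf P_A\|\mathsf Q)$ is always polynomially bounded. By convexity, it is therefore enough to prove the lemma for $\mathsf P^\circ$ and for these masks.

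Fix a good $A'$. Since $\beta\|\Delta'\|/r\lesssim\delta^2$, the Wishart moment generating function gives, for $1\le\theta\le2$,

$$\log\mathbb E_Ae^{\theta\beta\langle\Delta,\Delta'\rangle}=(1+O(\delta^2))\frac{\theta^2\beta^2\|\Delta'\|_F^2}r=\frac{\theta^2V}2+O(n^{1-c}).\tag{11}$$

*Step 2 (the remainder).* Write $I+\Delta=\mathbf A\mathbf A^T/r$, where the matrix $\mathbf A$ is linear in $A$ and block diagonal in the transformed domain. The set

$$\mathcal K=\{A:\|P_j\mathbf A\|^2\le2r\text{ for all }j\}$$

is convex and contains the good dictionaries.

On $\mathcal K$, the Hessian of $\Xi$ in $A$ has norm $O(\delta)$. Indeed, a unit direction $\dot A$ has $\|P_j\dot{\mathbf A}\|_F^2\le2\rho$. So the first derivative of $P_j\Delta P_j$ has squared Frobenius norm $O(\rho/r)$, and its second derivative has nuclear norm $O(\rho/r)$. Each of the $O(n)$ traces thus has second derivative $O(\rho/r)$. The subtracted term contributes $O(\beta\|\Delta'\|/r)=O(\delta^2)$.

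The subset $\mathcal K_0\subset\mathcal K$ on which $|\Xi|\le3a_1'$ and $|\nabla_A\Xi|^2\le9a_2'$ has probability at least $1/2$. If $A\in\mathcal K$ is at distance $D$ from $\mathcal K_0$, Taylor's theorem gives

$$\Xi\le3a_1'+3\sqrt{a_2'}\,D+C\delta D^2.$$

Let $p$ be a small power of $n$, so that $p\delta\to0$. Then $p\,\Xi\le3pa_1'+18p^2a_2'+D^2/4$, and (T3) yields

$$p^{-1}\log\mathbb E_A[e^{p\Xi}1_{\mathcal K}]\le3a_1'+18pa_2'+1.$$

Combine this with (11) by Hölder's inequality, taking $\theta=p/(p-1)$, and average over the masks. This gives

$$\mathbb E\log\int\Big(\frac{d\mathsf P^\circ}{d\mathsf Q}\Big)^2d\mathsf Q\le\frac V2+O(n^{1-c}).\tag{12}$$

*Step 3 (gaining a factor of two).* Let $\mathsf R$ be the image of $\mathsf P^\circ$ under the invertible triangular map $x_j\mapsto M_jx_j$, where $M_j=I+B_j/2$. Put $\Sigma_j=I+w_j\Delta_j$. In the next two displays we average over the masks, use (10), and omit errors $O(n^{1-c})$.

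A change of variables gives

$$\mathrm{KL}(\mathsf R\|\mathsf Q)-\mathrm{KL}(\mathsf P^\circ\|\mathsf Q)=\sum_j\mathbb E\Big[\tfrac12\operatorname{tr}\big((M_j^2-I)\Sigma_j\big)-\log\det M_j\Big]=\frac{3V}4 .$$

Conditioning on the dictionary can only increase the divergence. The chain rule then gives

$$\mathrm{KL}(\mathsf R\|\mathsf P^\circ)\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathcal N(0,M_j\Sigma_jM_j)\,\|\,\mathcal N(0,\Sigma_j)\big)=\frac V4 .$$

Finally, Jensen's inequality under $\mathsf R$ gives

$$\log\int\Big(\frac{d\mathsf P^\circ}{d\mathsf Q}\Big)^2d\mathsf Q\ge\mathrm{KL}(\mathsf R\|\mathsf Q)-2\,\mathrm{KL}(\mathsf R\|\mathsf P^\circ).$$

The mean of the right side is at least $\mathbb E\,\mathrm{KL}(\mathsf P^\circ\|\mathsf Q)+V/4-O(n^{1-c})$. Comparing with (12) proves the lemma. ∎

We now include the channel. Let $g^\circ$ be $g$ conditioned on $|g|\le\log n$, and let $\mathsf Q^\circ$ be the corresponding product law. Let $\psi(y)$ be the posterior mean of $g^\circ$ given its channel output, set to zero where it is undefined.

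The laws of $g$ and $g^\circ$ differ negligibly, so $\psi$ is a score. Its parameters satisfy $\alpha=v+o(1)$. Also $v\to\eta$, because $\psi$ maximizes $\mathbb E[2g^\circ f-f^2]$ over $|f|\le\log n$, while $\eta=\sup_f\mathbb E[2gf-f^2]$.

*Lemma 7:* Take $m_1\asymp n$ samples of weight $1$ and a sample $0$ of weight $w$. Let $B^\psi=B(1,\dots,1)$ be built with the score $\psi$. Given the masks and $y_1,\dots,y_{m_1}$, the law of $x_0$ is at expected total variation distance $o(1)$ from $\mathcal N(0,I+wB^\psi)$.

*Proof: Step 1 (clean samples).* Append $m_2\le n$ samples of weight $w$ to the first $m_1$ samples. Consider the law of $x_j$ given the masks and the earlier samples. Let $I_j$ and $J_j$ be its expected divergences from $\mathcal N(0,I)$ and from $\mathcal N(0,I+B_j)$. By (10),

$$I_j-J_j=\tfrac12\mathbb E\big[\operatorname{tr}\big((I-(I+B_j)^{-1})\Sigma_j\big)-\log\det(I+B_j)\big]=\frac{V_j}4+O(n^{-c}).$$

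The chain rule and Lemma 6 give $\sum J_j=O(n^{1-c})$. Choose $m_2=\lceil n^{1-c/2}\rceil$. Then some $j>m_1$ has $J_j=o(1)$.

For $j>m_1$, the sequence $I_j$ is nondecreasing, by exchangeability and convexity. Over this range $V_j$ varies by $O(sm_2)=o(1)$. Hence $J_{m_1+1}=o(1)$. By Pinsker's inequality, the law of $x_0$ given the masks and the *clean* samples is close to $\mathcal N(0,I+wB^x)$, where $B^x$ is the clean version of $B^\psi$.

*Step 2 (averaging over the clean samples).* Put $D=B^x-B^\psi$, and fix a small $a>0$. Let $\mathcal S$ be the event that

- all clean observed entries of the first $m_1$ samples are at most $\log n$ in absolute value;
- their density satisfies $d\mathsf P/d\mathsf Q\le\exp(n^{1+a})$;
- $\|D\|\le2\bar\delta$ and $\|D\|_F\le\log n$.

By Lemmas 4 and 6 and Markov's inequality, $\mathbb P(\mathcal S)\to1$.

Let $\pi$ be the posterior of the clean samples given the masks, the outputs and $\mathcal S$. Let $\pi_0$ be their posterior under $\mathsf Q^\circ$. It is a product law with means $\psi_j$. The likelihood ratio of the outputs under $\mathsf Q^\circ$ to that under $\mathsf P$ exceeds $e^n$ with probability at most $e^{-n}$. Therefore, with probability $1-o(1)$,

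$$\pi\le\exp(2n^{1+a})\,\pi_0 .\tag{13}$$

Fix a symmetric $D'$ supported on $\Omega_0\times\Omega_0$ with $\|D'\|_F\le\log n$, and put $H=\Pi D'/r$. With $\xi_j=x_j-\psi_j$,

$$\langle D,D'\rangle=\sum_j\big(\xi_j^TH\xi_j+2\psi_j^TH\xi_j\big).$$

By (4) and Lemma 4, uniformly in $D'$,

$$\|P_jHP_j\|_F\prec\delta/n,\qquad\sum_j|H\psi_j|^2\le\|H\|_F^2\max_k\|\bar{\mathcal F}^{(k)}\|^2\prec\delta^2/n .$$

So (T1) and Hoeffding's inequality give $\pi_0(|\langle D,D'\rangle|>\bar\delta)\le\exp(-n^{1+c})$. Take $a<c$. By (13), independent draws $D,D'$ from $\pi$ satisfy $|\langle D,D'\rangle|\le\bar\delta$ outside probability $e^{-n}$.

Apply the Gaussian integral from the proof of Lemma 6, after whitening by $I+wB^\psi$. It gives

$$1+\chi^2\big(\mathbb E_\pi\mathcal N(0,I+wB^x)\,\big\|\,\mathcal N(0,I+wB^\psi)\big)=\mathbb E_{\pi\otimes\pi}\,e^{w^2\langle D,D'\rangle/2+O(\bar\delta\log^2n)}=1+o(1).$$

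Together with Step 1, this proves the lemma. ∎

### D. Proof of Theorem 1

Put $\lambda=(\eta\tau)^4$. Single out sample $0$. Condition on all masks, and on the labels and outputs of the other samples. Let $p_a$ be the conditional law of $y_0$ when $\sigma_0=a$. Let $B_a$ now denote the matrix $B^\psi$ of cluster $a$, and put $T_a=\frac12\psi_0^TB_a\psi_0$.

*Lemma 8:* For $a\ne a'$, with probability $1-o(1)$,

$$\int_{\{T_{a'}>T_a\}}\min(dp_a,dp_{a'})\ge n^{-\lambda-o(1)}.$$

*Proof: Step 1 (Gaussian surrogate).* Let $\nu_a$ and $\nu^\circ$ be the output laws for the inputs $\mathcal N(0,I+B_a)$ and $\mathsf Q^\circ$. Write $B=B_a$.

Under $\mathsf Q^\circ$, (T1) gives $x^TB^2(I+B)^{-1}x=\|B\|_F^2+o(1)$ w.o.p., and $\mathbb Ee^{x^TBx}\le n^C$. Hence, up to a measure of negligible mass,

$$\mathcal N(0,I+B)\ge\exp\big(\tfrac12x^TBx-\tfrac14\|B\|_F^2-o(1)\big)\,\mathsf Q^\circ .$$

Given the output, write $x=\psi_0+\xi$. Under $\mathsf Q^\circ$, the $\xi_e$ are independent and centered. Their conditional variances $v_e$ have mean $1-\eta+o(1)$. Lemma 1 applies w.o.p. with $H=B/2$ and $\ell=B\psi_0$, and gives

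$$\log\mathbb E\big[e^{x^TBx/2}\mid y_0\big]=T_a+\tfrac14\sum B_{ee'}^2v_ev_{e'}+\tfrac12\sum v_e(B\psi_0)_e^2+o(1).$$

The two sums together have mean $\frac14(1-\eta^2+o(1))\|B\|_F^2$. Resampling output $e$ changes them by

$$O_\prec\big((B^2)_{ee}+(B\psi_0)_e^2+|(B\,\mathrm{diag}(v_{e'})B\psi_0)_e|\big).$$

The squares of these changes sum to $O_\prec(\bar\delta^2)$. By (T4), the two sums are within $o(1)$ of their mean w.o.p.

Lemma 4 and (2) give $\frac14\eta^2\|B\|_F^2=(2\lambda+o(1))\log n$. Up to negligible mass, therefore,

$$\nu_a\ge e^{T_a}n^{-2\lambda-o(1)}\,\nu^\circ.\tag{14}$$

By Lemmas 1 and 4, for fixed $\theta$ and $\theta'$,

$$\log\mathbb E_{\nu^\circ}e^{\theta T_a+\theta'T_{a'}}=\big(2\lambda(\theta^2+\theta'^2)+o(1)\big)\log n .$$

The Gärtner–Ellis theorem [28] gives a large deviation principle for $(T_a,T_{a'})/\log n$, with speed $\log n$ and rate $|\cdot|^2/(8\lambda)$. So the event $E_0=\{T_{a'}>T_a>2\lambda\log n\}$ has $\nu^\circ(E_0)\ge n^{-\lambda-o(1)}$. By (14), every set $U$ satisfies

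$$\nu_a(E_0\cap U)+\nu_{a'}(E_0\setminus U)\ge n^{-\lambda-o(1)}.\tag{15}$$

*Step 2 (transfer to the true law).* A total variation bound does not by itself control such rare events. We use the weight $w$ for this purpose.

Let $\mathsf M$ be the conditional law of a clean sample of weight $w$ from cluster $a$, and let $\mathsf M_0=\mathcal N(0,I+wB_a)$. By Lemma 7, their distance is at most $1/4$ with probability $1-o(1)$. Map $u$ to

$$w^{-1/2}u+(1-1/w)^{1/2}z,\qquad z\sim\mathcal N(0,I),$$

and then apply the channel. This sends $\mathsf M$ to $p_a$ and $\mathsf M_0$ to $\nu_a$.

Let $E$ be an event with $\nu_a(E)=e^{-L}\in(0,1)$. Write the probability of $E$ given $u$ as $\mathsf F(h(u))$, where $\mathsf F$ is the standard normal distribution function. By the Neyman–Pearson lemma for Gaussian shifts, $h$ is $(w-1)^{-1/2}$-Lipschitz; see [27].

Let $h_0$ be a median of $h$ under $\mathsf M_0$. Gaussian concentration gives $h\le h_0+2\sqrt{L/(w-1)}$ outside $\mathsf M_0$-probability $e^{-L}/2$. Thus $\mathsf F(h_0+2\sqrt{L/(w-1)})\ge e^{-L}/2$. Since $\mathsf M(h\ge h_0)\ge1/4$, we obtain

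$$p_a(E)\ge\tfrac14\mathsf F(h_0)\ge\tfrac14\,\mathsf F\Big(-\sqrt{2L}-2\sqrt{L/(w-1)}\Big).$$

This holds simultaneously for all $E$. Apply it to the larger term in (15), with $U=\{dp_a\le dp_{a'}\}$, and let $w\to\infty$ sufficiently slowly. ∎

*Expected number of errors.* We use a local reduction in the spirit of [17]. Given an estimator, guess $\sigma_j$ by first renaming its clusters to agree best with the true labels of the other samples. By Lemma 8, each guess is wrong with probability at least $n^{-\lambda-o(1)}$.

Suppose that the clusters have size $m+o(n)$. If $\mathrm{err}\le n_2/(4K)$, all these renamings equal the optimal one, so exactly $\mathrm{err}$ guesses are wrong. Otherwise at most $n_2\le4K\,\mathrm{err}$ guesses are wrong. Hence $\mathbb E\,\mathrm{err}\ge n_2^{1-\lambda-o(1)}$.

*Failure with high probability.* Suppose that $\lambda<1$. Let $R_j$ be the likelihood ratio of the data for changing $\sigma_j$ to $\sigma_j+1$ modulo $K$. The laws involved are mutually absolutely continuous. W.o.p. these changes give distinct partitions, so the true partition has posterior probability at most $1/(1+\sum R_j)$. It suffices to show that $\sum R_j\to\infty$ in probability.

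If not, there is a constant $C_0$ for which $\mathcal B=\{\sum R_j\le C_0\}$ has probability bounded below along a subsequence. Add a fresh sample $0$. Let $R_j^+$ be the ratios for the enlarged data, and put

$$S^+=\sum_{j\ge0}\min(R_j^+,1),\qquad E=\{T_{\sigma_0+1}>T_{\sigma_0}\}.$$

The event $\mathcal B$ does not involve sample $0$, so Lemma 8 gives

$$\mathbb E\big[\min(R_0^+,1)1_E1_{\mathcal B}\big]\ge n^{-\lambda-o(1)}.\tag{16}$$

Fix $0<a<1-\lambda$. By exchangeability, the part of this expectation on $\{S^+\le n^a\}$ is at most $n^a/n_2$.

For the remaining part, let $\mathbb P^{(j)}$ generate the data with label $j$ changed, while $E$ and $\mathcal B$ are still defined with the original labels. One changed label does not affect (8), which also holds for the score $\psi$. Hence, for $j\ne0$ and up to a negligible term,

$$\mathbb E[R_j^+1_E1_{\mathcal B}]=\mathbb P^{(j)}(E\cap\mathcal B)\le n^{-\lambda+o(1)}\,\mathbb P^{(j)}(\mathcal B)=n^{-\lambda+o(1)}\,\mathbb E[R_j1_{\mathcal B}].$$

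The sum over $j\ne0$ is at most $C_0n^{-\lambda+o(1)}$. On $\{S^+>n^a\}$ we have $\sum_{j\ne0}R_j^+>n^a-1$. By Markov's inequality, this part of the expectation is at most $n^{-\lambda-a+o(1)}$.

Both parts are polynomially smaller than $n^{-\lambda}$, which contradicts (16). ∎

### E. Remaining Proofs

*Proof of Corollary 1:* Let $f$ be clipping to $[-\kappa,\kappa]$. Symmetry gives $\mathbb Ef(y)=0$. Since $f$ is nondecreasing,

$$\alpha\ge(1-\gamma)\,\mathbb E[gf(g)]=I(\gamma).$$

Also, $\mathbb E[gf(g)]-\mathbb Ef(g)^2=\kappa\,\mathbb E(|g|-\kappa)_+=\kappa^2\gamma/(1-\gamma)$. Hence

$$v\le(1-\gamma)\,\mathbb Ef(g)^2+\gamma\kappa^2=I(\gamma).$$

So $\alpha^2/v\ge I(\gamma)$, and Theorem 2 applies.

For the converse, let $\varphi$ be the standard normal density. Substitute noise with density $\gamma^{-1}(1-\gamma)\varphi(y)(|y|/\kappa-1)_+$. The output then has density $(1-\gamma)\varphi(y)\max(1,|y|/\kappa)$, so $\mathbb E[g\mid y]=f(y)$. Thus $\eta=\mathbb E[gf(y)]=I(\gamma)$, and Theorem 1 applies. ∎

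*Proof of Proposition 1:* The best estimator is the conditional mean. Put $\Sigma=I+\Delta^{\sigma_j}$. W.o.p. the restriction of $\Sigma$ to $\Omega_j$ is at least $I/2$. The conditional mean of sample $j$ then has mean squared norm at most $2\|P_j\Sigma\|_F^2$. Moreover,

$$\mathbb E\|P_j\Sigma\|_F^2=\rho d\big(1+(n+1)/r\big)=O(\delta d).$$

The exceptional event contributes negligibly, and the sample itself has mean squared norm $d$. The relative error is therefore $1-O(\delta)$. ∎

*Proof of Proposition 2:* For each pair of samples, compute

$$\sum_{e\in\Omega_j\cap\Omega_{j'}}(x_{je}^2-1)(x_{j'e}^2-1).$$

Given the labels, its mean is $(2/r)n^{2a}1_{\sigma_j=\sigma_{j'}}$. Since $\Phi$ is the identity, the $N$ frontal slices contribute independently. As $\rho^2n\le1$, each contribution is $O_\prec(1)$ and has second moment $O(\rho^2n)$. Bernstein's inequality, after truncation, bounds the deviation by $O_\prec(n^a)$. Thresholding at $n^{2a}/r$ thus classifies all pairs correctly w.o.p. ∎
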